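# On the largest stable stepsize of the Block-Coordinate Incremental Gradient method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that the terms of a finite sum are convex, have $M$-Lipschitz gradients and share a minimizer. Then the incremental gradient method and cyclic block-coordinate descent both converge with any stepsize $\alpha<2/M$, however large the condition number $\kappa$ is. We show that their combination, the block-coordinate incremental gradient method, loses this property. We determine its stability threshold and its best linear rate, up to absolute constants, in terms of $\kappa$ and of the numbers of terms and blocks. We also prove that no ordering without replacement repairs the method. On a single least-squares problem in four variables, all such orderings need of the order of $\kappa^{3/2}$ epochs under every stepsize rule with a given upper bound, whereas $O(\kappa)$ epochs suffice when the blocks are drawn with replacement.

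**Keywords** Incremental gradient · Block-coordinate decomposition · Interpolation · Lower bounds

## 1 Introduction

We study the problem

$$\underset{\mathbf w\in\mathbf R^n}{\text{minimize}}\quad f(\mathbf w)=\sum_{h=1}^H f_h(\mathbf w),\tag{1}$$

with the variables split into $L$ blocks. The block-coordinate incremental gradient method (BIG) of Palagi and Seccia (2021) visits the terms cyclically and performs one Gauss–Seidel sweep of block gradient steps on each of them. It originates in layer-by-layer training of deep networks (Palagi and Seccia 2020).

Over-parametrized models can often fit all the data, so that the terms have a common minimizer. This property, called interpolation, allows online methods to converge with a constant stepsize (Ma et al. 2018; Fan et al. 2023). For convex terms with $M$-Lipschitz gradients, the incremental gradient method (IG) can then use any $\alpha<2/M$. The same range guarantees descent for cyclic block-coordinate descent (BCD), whose rates are studied in Beck and Tetruashvili (2013) and Sun and Hong (2015). Neither range involves the conditioning of the problem. We ask whether BIG, which reduces to IG for $L=1$ and to BCD for $H=1$, also has such a range.

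The existing theory leaves this question aside. Following Solodov (1998), Palagi and Seccia (2021, Proposition 6) obtain a stepsize interval like that of gradient descent, but they assume that the iterates are bounded. Xu and Yin (2015) analyse the block stochastic gradient method (BSG), in which the terms are sampled at random, and they assume bounded second moments. Cai et al. (2022) modify the method by variance reduction. Zhu et al. (2026) compare sequential and simultaneous block updates for full gradients.

Divergence is known for some related schemes. The closest result is due to Razaviyayn et al. (2018), who relax one linear equation with respect to one unknown at a time. Their iteration can diverge in every cyclic order, and it converges under a suitable nonuniform sampling. However, their steps do not add up to a gradient of the objective, and uniform independent sampling fails as well. Fang and Klabjan (2018) give a counterexample for a different method that splits both features and observations. Row-action methods with a mismatched adjoint are studied in Lorenz et al. (2018), where the mismatch is part of the data. In BIG a mismatch is created by the sweep, and it vanishes with the stepsize.

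We answer the question negatively and quantify the loss. Let $\kappa$ be the condition number defined in Sect. 2.

* For all $H,L\ge2$ and all $\kappa$ above an absolute constant, the stability threshold of BIG is, up to absolute constants,
$$\alpha^*=\frac1M\min\left\{\frac1{\sqrt\kappa\,\log L},\ \frac1{(H\sqrt\kappa\,\log L)^{1/2}}\right\}.$$
Below it, boundedness need not be assumed. Above it, BIG diverges on a consistent linear least-squares problem.
* With the best constant stepsize, the worst-case number of epochs per digit of accuracy is $\Theta(\kappa+\kappa^{3/2}\log L/H)$.
* For fixed $H$ and $L$, every ordering of the term–block pairs without replacement has complexity $\Theta(\kappa^{3/2})$, even with adaptive bounded stepsizes. Without a growth condition its optimal rate after $K$ epochs is $\Theta(K^{-2/3})$. The corresponding bounds for IG are $O(\kappa)$ and $O(1/K)$.

We are not aware of earlier lower bounds of this kind for BIG or BSG.

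Section 2 collects the assumptions and the basic estimates. Section 3 contains the results, which are discussed in Sect. 4. Section 5 concludes, and the longer constructions are given in the Appendix.

**Notation.** Norms are Euclidean or spectral. We write $[\mathbf w]_j=P_j\mathbf w$ for the vector obtained by setting to zero all the blocks of $\mathbf w$ except the $j$th. The strictly lower block-triangular part of a matrix is $T(A)=\sum_{i>j}P_iAP_j$. We set $\tau=\lceil\log_2L\rceil$. The letters $c,C$ denote positive absolute constants that may change from line to line.

## 2 Background on gradient steps under interpolation

Replacing $f_h$ by $f_h/M$ and $\alpha$ by $\alpha M$, we take $M=1$ from now on. Let $X^*\neq\emptyset$ be the solution set of (1), and let $d(\mathbf w)$ be the distance from $\mathbf w$ to $X^*$. For $\kappa\ge1$, our assumptions are

$$\text{each } f_h \text{ is convex with 1-Lipschitz gradient},\tag2$$

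$$f_h\ge0\ \text{ on }\mathbf R^n\quad\text{and}\quad f_h=0\ \text{ on }X^*,\tag3$$

$$f(\mathbf w)-\min f\ge\frac H{2\kappa}\,d(\mathbf w)^2\qquad\forall\,\mathbf w\in\mathbf R^n.\tag4$$

Condition (4) holds, for instance, when $f/H$ is $1/\kappa$-strongly convex. Given $H$ and $L$, let $\mathcal P_\kappa$ be the class of problems satisfying (2)–(4), with blocks of arbitrary sizes. Let $\mathcal P_\infty$ be the class satisfying only (2) and (3).

For $\mathbf w^*\in X^*$, the standard inequalities for smooth convex functions (Nesterov 2004, Theorem 2.1.5) give

$$\nabla f_h(\mathbf y)^T(\mathbf y-\mathbf w^*)\ge f_h(\mathbf y)+\tfrac12\|\nabla f_h(\mathbf y)\|^2,\qquad\|\nabla f_h(\mathbf y)\|^2\le2f_h(\mathbf y).\tag5$$

The descent lemma and the second inequality in (5) imply

$$f_h(\mathbf w)\le2f_h(\mathbf y)+\|\mathbf w-\mathbf y\|^2.\tag6$$

We also need to compare a sweep with a full gradient step. For linear maps, the next estimate is the classical bound $\|T(A)\|\le\tau\|A\|$; see Kwapień and Pełczyński (1970) and, for its use in Gauss–Seidel methods, Oswald (1994). The dyadic argument of Rademacher and Menshov proves it without using linearity.

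**Proposition 1** *Let $F:\mathbf R^n\to\mathbf R^n$ be 1-Lipschitz, and let $\mathbf y_j=\mathbf y_0+\sum_{i\le j}[\mathbf s]_i$. Then*

$$\Big\|\sum_{j=1}^L[F(\mathbf y_{j-1})-F(\mathbf y_0)]_j\Big\|\le\tau\|\mathbf s\|.$$

**Proof** Put $j_i=2^i\lfloor(j-1)/2^i\rfloor$, so that $j_0=j-1$ and $j_\tau=0$. The sum equals $\sum_{i=0}^{\tau-1}\mathbf v_i$, where $\mathbf v_i=\sum_j[F(\mathbf y_{j_i})-F(\mathbf y_{j_{i+1}})]_j$. In a nonzero term of $\mathbf v_i$ we have $(j_{i+1},j_i)=(a,a+2^i)$, with $a$ a multiple of $2^{i+1}$. Grouping the terms by $a$ gives $\|\mathbf v_i\|^2\le\sum_a\|\mathbf y_{a+2^i}-\mathbf y_a\|^2\le\|\mathbf s\|^2$. □

### 2.1 Incremental Gradient and blocks drawn with replacement

All the methods below are built from the update

$$\mathbf y\leftarrow\mathbf y-\alpha[\nabla f_h(\mathbf y)]_j.\tag7$$

As a benchmark, consider an epoch $\mathbf w^k\mapsto\mathbf w^{k+1}$ that, for $h=1,\dots,H$, performs $L$ updates (7) with independent uniform indexes $j$. For $L=1$ this is IG. The analysis is the usual one for unbiased steps; compare Razaviyayn et al. (2018).

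**Proposition 2** *On $\mathcal P_\infty$, for every $0<\alpha<2$, this method satisfies*

$$\mathbb E\big[d(\mathbf w^{k+1})^2\mid\mathbf w^k\big]\le d(\mathbf w^k)^2-\frac{\alpha(2-\alpha)}{2+8\alpha^2H^2}\,f(\mathbf w^k).$$

**Proof** Condition on $\mathbf w^k$, and let $\mathbf w^*$ be its projection on $X^*$. Let update $t$ use the term $h_t$ at the point $\mathbf y_{t-1}$, and put $V=\frac1L\sum_t\mathbb Ef_{h_t}(\mathbf y_{t-1})$. By (5), this update reduces $\|\mathbf y-\mathbf w^*\|^2$ in conditional expectation by at least $\alpha(2-\alpha)f_{h_t}(\mathbf y_{t-1})/L$. The total expected reduction is therefore at least $\alpha(2-\alpha)V$.

Split $\mathbf y_t-\mathbf w^k$ into the sum of the conditional means of the steps and a martingale. By (5), their second moments are at most $2H\alpha^2V$ and $2\alpha^2V$. Hence $\mathbb E\|\mathbf y_t-\mathbf w^k\|^2\le8H\alpha^2V$, and (6) gives $f(\mathbf w^k)\le(2+8\alpha^2H^2)V$. □

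Thus convergence on $\mathcal P_\kappa$ is linear for every $\alpha<2$. With $\alpha=1/H$, the quantity $\mathbb E\,d^2$ contracts by $1-1/(20\kappa)$ per epoch. On $\mathcal P_\infty$, the same stepsize gives $\min_{k<K}\mathbb Ef(\mathbf w^k)\le10H\,d(\mathbf w^0)^2/K$.

## 3 The stability threshold of the block-coordinate incremental gradient method

From now on $H,L\ge2$. BIG differs from the benchmark only in that each term is used exactly once on each block.

**Algorithm 1** BIG with constant stepsize

```
for k = 0, 1, ... do
    y = w^k
    for h = 1, ..., H do
        for j = 1, ..., L do
            y = y − α [∇f_h(y)]_j
    w^{k+1} = y
```

A small example shows that this difference matters. Take two scalar blocks and $f_h=\frac12(\mathbf x_h^T\mathbf w)^2$, with $\mathbf x_1=(1,1)$ and $\mathbf x_2=(2,2+2\alpha)$. These terms are not normalized, but $M\le20$ for $\alpha\le1$.

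A sweep on a row $\mathbf x=(a,b)$ has matrix $I-\alpha\tilde{\mathbf x}\mathbf x^T$, where $\tilde{\mathbf x}=(a,(1-\alpha a^2)b)$. The epoch matrix $X$ therefore satisfies

$$\det(I-X)=\alpha^2\det[\tilde{\mathbf x}_1\ \tilde{\mathbf x}_2]\,\det[\mathbf x_1\ \mathbf x_2]=-8\alpha^4(1+2\alpha)<0.$$

So $X$ has an eigenvalue larger than one, however small $\alpha$ is.

In general, stability is decided by the quantity

$$\Phi=\kappa\,\alpha^2\tau^2(1+\alpha^2H^2),$$

which is of order one exactly when $\alpha$ is of order $\alpha^*$.

### 3.1 Convergence of BIG below the threshold

**Proposition 3** (Convergence of BIG) *Let $\Phi\le1/64$. On every problem in $\mathcal P_\kappa$, BIG converges to a solution, and*

$$d(\mathbf w^{k+1})^2\le\Big(1-\frac{\alpha H}{8\kappa(1+\alpha^2H^2)}\Big)\,d(\mathbf w^k)^2.\tag8$$

*If (3) is dropped and $f$ has a unique minimizer, the iterates remain bounded.*

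**Proof** Let $\mathbf w^*$ be the projection of $\mathbf w^k$ on $X^*$. Write a sweep on $f_h$ as $\mathbf y^+=\mathbf y-\alpha\mathbf g$, and put $R=\|\mathbf y-\mathbf w^*\|$. Proposition 1 gives $\|\mathbf g-\nabla f_h(\mathbf y)\|\le\alpha\tau\|\mathbf g\|$. Since $\alpha\tau\le1/4$, it follows that $\|\nabla f_h(\mathbf y)\|\ge\frac34\|\mathbf g\|$ and $\|\mathbf g\|^2\le4f_h(\mathbf y)$. By (5),

$$\begin{aligned}\|\mathbf y^+-\mathbf w^*\|^2&\le R^2-2\alpha f_h(\mathbf y)-\alpha\|\nabla f_h(\mathbf y)\|^2+2\alpha^2\tau\|\mathbf g\|R+\alpha^2\|\mathbf g\|^2\\&\le R^2-2\alpha f_h(\mathbf y)-\tfrac\alpha4\|\mathbf g\|^2+2\alpha^2\tau\|\mathbf g\|R\\&\le(1+4\alpha^3\tau^2)R^2-2\alpha f_h(\mathbf y).\end{aligned}\tag9$$

Let $\mathbf y_{h-1}$ be the starting point of sweep $h$, and put $V=\sum_hf_h(\mathbf y_{h-1})$. Then $\|\mathbf y_{h-1}-\mathbf w^k\|^2\le4H\alpha^2V$, so (6) gives $f(\mathbf w^k)\le4(1+\alpha^2H^2)V$. Applying (9) to the $H$ sweeps and using (4), we get

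$$\|\mathbf w^{k+1}-\mathbf w^*\|^2\le\big(e^{4H\alpha^3\tau^2}-\chi\big)\,d(\mathbf w^k)^2,\qquad\chi=\frac{\alpha H}{4\kappa(1+\alpha^2H^2)}\le\frac18.$$

Since $4H\alpha^3\tau^2=16\Phi\chi\le\chi/4$, the factor is at most $1-\chi/2$. This proves (8). It also gives $\|\mathbf w^{k+1}-\mathbf w^k\|\le2d(\mathbf w^k)$, so the sequence converges.

Without (3), consider the terms $\tilde f_h(\mathbf w)=f_h(\mathbf w)-f_h(\mathbf w^*)-\nabla f_h(\mathbf w^*)^T(\mathbf w-\mathbf w^*)$. They sum to $f-\min f$ and define a problem in $\mathcal P_\kappa$. The updates (7) for $f_h$ and $\tilde f_h$ are Lipschitz maps that differ by a constant vector, so the two epoch maps differ by a bounded function. By (8), $d(\mathbf w^{k+1})\le(1-\chi/2)^{1/2}d(\mathbf w^k)+\text{const}$. □

The last statement supplies the boundedness assumed in Palagi and Seccia (2021, Proposition 6).

### 3.2 Divergence of BIG above the threshold

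The dependence of Proposition 3 on each of $\kappa$, $H$ and $L$ is optimal.

**Proposition 4** (Divergence of BIG) *There is an absolute constant $C_0$ with the following property. If $\kappa\ge C_0$ and $\Phi\ge C_0$, then $\mathcal P_\kappa$ contains a consistent linear least-squares problem with a unique solution on which the epoch matrix of BIG has spectral radius larger than one. In particular, the iterates are unbounded for almost every $\mathbf w^0$.*

The proof is in Appendix A. Each term of the problem constructed there is a mini-batch of linear equations. The same construction gives the next two results, which are proved in Appendix B.

Let $\rho(\alpha)$ be the supremum of $\limsup_kd(\mathbf w^k)^{1/k}$ over $\mathcal P_\kappa$ and over all starting points.

**Proposition 5** (Best linear rate) *For all $\kappa$ above an absolute constant,*

$$\frac c{\kappa+\kappa^{3/2}\tau/H}\le1-\inf_{\alpha>0}\rho(\alpha)\le\frac C{\kappa+\kappa^{3/2}\tau/H}.$$

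**Proposition 6** (Threshold of BSG) *Suppose that each sweep uses a term drawn independently and uniformly. If $\kappa\alpha^2\tau^2\le1/16$, then $\mathbb E\,d^2$ tends to zero linearly on $\mathcal P_\kappa$. If $\kappa$ and $\kappa\alpha^2\tau^2$ both exceed an absolute constant, then the expected iterates are unbounded for some least-squares problem in $\mathcal P_\kappa$ and some starting point.*

### 3.3 BIG with other orders and stepsize rules

We call a method *$r$-balanced* if epoch $k$ applies (7) exactly $r$ times to each pair $(h,j)$, with a common stepsize $\alpha^k$. The order and $\alpha^k$ may change at every epoch, and they may be chosen at random or with full knowledge of the problem. This covers BIG, BIG with its two inner loops exchanged, symmetric sweeps, and random reshuffling of terms, blocks or pairs.

**Proposition 7** (One problem for all orders) *Fix $r\ge1$ and $\bar\alpha>0$, and set $\gamma=\min\{1/2,\ 2^{-16}/(r^2\bar\alpha)\}$. For every $\delta\in(0,1/4]$ there are a least-squares problem satisfying (2), (3), $X^*=\{0\}$ and $f(\mathbf w)\ge\gamma\delta^2\|\mathbf w\|^2$, and a unit vector $\mathbf w^0$, such that every $r$-balanced method with stepsizes in $(0,\bar\alpha]$ satisfies*

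$$\|\mathbf w^K\|\ge\prod_{k<K}\Big(1+\frac{r\delta}8\,\gamma\alpha^k(\gamma\alpha^k-16\delta)\Big)\ge1-8rK\delta^3\qquad\forall K.\tag{10}$$

**Proof** First let $H=L=2$. Put $\mathbf u=(1,1)/\sqrt2$ and $B=I-(1+\delta)\mathbf u\mathbf u^T$. The variables are $\mathbf p,\mathbf z\in\mathbf R^2$, and block $j$ is $(p_j,z_j)$. The two terms are $\frac\gamma2\|B\mathbf p+\sigma\mathbf z\|^2$, for $\sigma=\pm1$. Their Hessians are $\gamma A_\sigma$, where

$$A_\sigma=\begin{pmatrix}B^2&\sigma B\\\sigma B&I\end{pmatrix},\qquad\|A_\sigma\|=2.$$

The matrix $A_++A_-$ has eigenvalue $2\delta^2$ on $\mathbf e=(\mathbf u,0)$ and equals $2I$ on $\mathbf e^\perp$. Hence the problem has the stated properties. We take $\mathbf w^0=\mathbf e$.

For larger $H$, add zero terms. For larger $L$, add scalar blocks $w_j$, started at zero, and add $\frac\gamma2w_j^2$ to both nonzero terms. The additional updates have no effect.

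Fix an epoch, and put $\beta=\gamma\alpha^k$ and $\nu=8r\beta\le2^{-13}/r$. List its $4r$ effective updates as $(\sigma_t,j_t)$, and let $E_t=P_{j_t}A_{\sigma_t}$. The epoch matrix is

$$(I-\beta E_{4r})\cdots(I-\beta E_1)=I-r\beta(A_++A_-)+Y,$$

where $Y$ collects the terms of degree at least two in $\beta$. We have $\|E_t\|\le2$. Since $A_\sigma\mathbf e=(\delta^2\mathbf u,-\sigma\delta\mathbf u)$, we also have $\|E_t\mathbf e\|\le\delta$. So the part of degree $i$ has norm at most $\nu^i/i!$, and it maps $\mathbf e$ to a vector of norm at most $\delta\nu^i/(2\,i!)$.

The key point is that the quadratic part, evaluated along $\mathbf e$, does not depend on the order. With $\eta_t=(-1)^{j_t}$, direct multiplication gives

$$4\,\mathbf e^TE_tE_s\mathbf e=-\delta(\sigma_s\eta_s)(\sigma_t\eta_t)+\delta^2(\sigma_s\sigma_t+\eta_s\eta_t)+\delta^4.$$

Because the epoch is balanced, each of the sign sequences $\sigma_t$, $\eta_t$ and $\sigma_t\eta_t$ sums to zero. Any such sequence $\epsilon_t$ satisfies

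$$\sum_{s<t}\epsilon_s\epsilon_t=\tfrac12\Big(\big(\textstyle\sum_t\epsilon_t\big)^2-4r\Big)=-2r.\tag{11}$$

Hence $\sum_{s<t}\mathbf e^TE_tE_s\mathbf e\ge\frac{r\delta}2(1-2\delta)\ge r\delta/4$. Altogether,

$$\|Y\|\le\nu^2,\qquad\|Y\mathbf e\|\le\frac{\delta\nu^2}2,\qquad\mathbf e^TY\mathbf e\ge\frac{r\beta^2\delta}4-\frac{\delta\nu^3}8\ge\frac{3r\beta^2\delta}{16}.$$

Write $\mathbf w^k=a\mathbf e+\mathbf b$ with $\mathbf b\perp\mathbf e$. Suppose that $a>0$ and $\|\mathbf b\|\le\zeta a$, where $\zeta=\delta/(1024r)$; this holds for $k=0$. Since $\nu^2\zeta=r\beta^2\delta/16$, the components of $\mathbf w^{k+1}$ satisfy

$$a^+\ge\Big(1-2r\beta\delta^2+\frac{r\beta^2\delta}8\Big)a\ge\Big(1-\frac\nu{64}\Big)a,$$

$$\|\mathbf b^+\|\le\Big(1-\frac\nu4+(1+512r)\nu^2\Big)\zeta a\le\Big(1-\frac\nu8\Big)\zeta a\le\zeta a^+.$$

Induction gives the first inequality in (10). Each factor there is positive and at least $1-8r\delta^3$, which gives the second. □

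This problem lies in $\mathcal P_\kappa$ with $\kappa=H/(2\gamma\delta^2)$. For fixed $H$, $r$ and $\bar\alpha$, three consequences follow.

1. A constant stepsize with $16\delta/\gamma<\alpha\le\bar\alpha$ causes exponential divergence under all balanced orders at once. The lower endpoint is of order $\kappa^{-1/2}$.
2. Whatever the stepsizes in $(0,\bar\alpha]$, halving the distance takes at least $1/(16r\delta^3)=\Omega(\kappa^{3/2})$ epochs.
3. For $\delta=(64rK)^{-1/3}$ we get $\min_{k\le K}f(\mathbf w^k)\ge\gamma\delta^2/2=\Omega(K^{-2/3})$.

All three exponents are attained by every balanced order.

**Proposition 8** *Let $N=rHL$, and consider any $r$-balanced method. On $\mathcal P_\kappa$, the stepsize $\alpha=\kappa^{-1/2}/(16N^2)$ gives*

$$d(\mathbf w^{k+1})^2\le\Big(1-\frac{\kappa^{-3/2}}{32N^2}\Big)d(\mathbf w^k)^2.$$

*On $\mathcal P_\infty$, the stepsize $\alpha=K^{-1/3}/(16N^2)$ gives $\min_{k<K}f(\mathbf w^k)\le32N^2d(\mathbf w^0)^2K^{-2/3}$.*

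**Proof** Write $\mathbf w=\mathbf w^k$, $d=d(\mathbf w)$ and $\Gamma=\sqrt{2f(\mathbf w)}$, so that $\|\nabla f_h(\mathbf w)\|\le\Gamma$. The inner iterates satisfy $\|\mathbf y_t-\mathbf w\|\le(1+\alpha)\|\mathbf y_{t-1}-\mathbf w\|+\alpha\Gamma$, and hence $\|\mathbf y_t-\mathbf w\|\le2N\alpha\Gamma$. Thus $\mathbf w^{k+1}$ is within $2N^2\alpha^2\Gamma$ of $\mathbf w-\alpha r\nabla f(\mathbf w)$. By convexity and $\alpha\le1/(16N^2)$,

$$d(\mathbf w^{k+1})^2\le d^2-2\alpha f(\mathbf w)+4N^2\alpha^2\Gamma d+4N^2\alpha^2\Gamma^2\le(1+16N^4\alpha^3)d^2-\alpha f(\mathbf w).$$

The first claim follows because (4) gives $f(\mathbf w)\ge d^2/\kappa$. For the second stepsize we have $(1+16N^4\alpha^3)^K\le2$, so $\alpha\sum_{k<K}f(\mathbf w^k)\le2d(\mathbf w^0)^2$. □

## 4 Discussion on worst-case performance

The table summarizes the results. In its last row and last column, $H$, $L$ and $r$ are fixed.

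| Method | Stable constant stepsizes | Epochs on $\mathcal P_\kappa$ | Error on $\mathcal P_\infty$ |
|---|---|---|---|
| IG, or blocks with replacement | all $\alpha<2$ | $O(\kappa)$ | $O(1/K)$ |
| BIG with constant stepsize | up to $\Theta(\alpha^*)$ | $\Theta(\kappa+\kappa^{3/2}\log L/H)$ | $\Theta(K^{-2/3})$ |
| Any balanced order, bounded stepsizes | up to $\Theta(\kappa^{-1/2})$ | $\Theta(\kappa^{3/2})$ | $\Theta(K^{-2/3})$ |

Identity (11) explains the gap. For independent signs its left-hand side has mean zero. Visiting all the pairs equally often forces it to be negative. In the flat direction, this produces an outward drift of order $\alpha^2\delta$, while the gradient pulls inward only at order $\alpha\delta^2$.

These are worst-case statements, so they do not conflict with the good performance on neural networks reported by Palagi and Seccia (2020). Indeed, by Proposition 5, BIG recovers the $O(\kappa)$ bound of IG when $H\ge\sqrt\kappa\log L$. Our lower bounds do not cover block-dependent stepsizes, stepsizes that vary within an epoch, or schedules with no prescribed upper bound.

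## 5 Conclusion

Decomposition over the terms and decomposition over the variables are each stable for a range of stepsizes that is independent of the conditioning, but their combination is not. We have determined the resulting threshold and linear rate of BIG up to absolute constants. The loss is shared by all balanced orders, and it disappears when the blocks are drawn with replacement.

## A Proof of Proposition 4

Let $m\ge2$, $t=\lceil\log_2m\rceil$, $\beta>0$ and $\delta=\beta t/64$. Assume that $\delta\le\delta_0$, where $\delta_0\le2^{-16}$ is a small absolute constant. We build a problem with $m$ blocks that is unstable for the stepsize $\beta$, and we rescale it at the end.

**Step 1: a determinant that changes sign.** In $\mathbf R^m$, with scalar blocks, let $\mathbf u=(1,\dots,1)/\sqrt m$. Let $S$ be the skew-symmetric circulant matrix with $S_{ij}=\frac1m\cot\frac{\pi(i-j)}m$ for $i\ne j$. Then $S\mathbf u=0$. The classical identity

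$$\sum_{k=1}^{m-1}\cot\frac{\pi k}m\,\sin\frac{2\pi kl}m=m-2l\qquad(0<l<m)$$

shows that $\|S\|\le1$. Define

$$B=I-(1+\delta)\mathbf u\mathbf u^T-S,\qquad\tilde B=B-\beta T(B).$$

The matrix $B$ acts as $-\delta$ on $\mathbf u$ and as $I-S$ on $\mathbf u^\perp$. Hence $\det B<0$, $\|B\|\le\sqrt2$ and $\|B^{-1}\|\le1/\delta$.

Pairing $k$ with $m-k$, and using $\cot x\ge\pi/(4x)$ on $(0,\pi/4]$, we obtain

$$-\mathbf u^TT(B)\mathbf u=(1+\delta)\frac{m-1}{2m}+\frac1m\sum_{1\le k<m/2}\Big(1-\frac{2k}m\Big)\cot\frac{\pi k}m\ge\frac14+\frac18\sum_{1\le k\le m/4}\frac1k\ge\frac t{16}.$$

Moreover, $\beta\|T(B)\|\le128\delta$ by Proposition 1. For $\mathbf x=a\mathbf u+\mathbf b$ with $\mathbf b\perp\mathbf u$, it follows that

$$\mathbf x^T\tilde B\mathbf x\ge3\delta a^2-256\delta|a|\|\mathbf b\|+(1-128\delta)\|\mathbf b\|^2\ge2\delta a^2+\tfrac12\|\mathbf b\|^2.\tag{12}$$

Therefore $\det\tilde B>0$ and $\|\tilde B^{-1}\|\le1/\delta$.

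**Step 2: an unstable pair of terms.** Let $\varphi_\pm(\mathbf p,\mathbf z)=\frac12\|B^T\mathbf p\pm\mathbf z\|^2$, with blocks $(p_j,z_j)$. The Hessian of $\varphi_+$ and its strictly lower block-triangular part are

$$A=\begin{pmatrix}BB^T&B\\B^T&I\end{pmatrix},\qquad\Lambda=\begin{pmatrix}T(BB^T)&T(B)\\T(B^T)&0\end{pmatrix},$$

with $\|A\|\le3$ and $\|\beta\Lambda\|\le192\delta$. A sweep on $\varphi_+$ has matrix $G=I-\beta(I+\beta\Lambda)^{-1}A$. With $J=\operatorname{diag}(I,-I)$, a sweep on $\varphi_-$ has matrix $JGJ$. The two sweeps together give $W^2$, where $W=JG$.

Direct multiplication shows that

$$(I+\beta\Lambda)J(I-W)=\beta A+(I+\beta\Lambda)(J-I)=\begin{pmatrix}I&B\\0&I\end{pmatrix}\begin{pmatrix}0&2\tilde B\\\beta B^T&(\beta-2)I\end{pmatrix}.$$

Since $\Lambda$ is nilpotent, taking determinants gives

$$\det(I-W)=(2\beta)^m\det\tilde B\,\det B<0.$$

So $W\mathbf v=\lambda\mathbf v$ for some real $\lambda>1$ and some unit vector $\mathbf v$.

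By back substitution, the inverses of the two factors on the right have norms at most $3$ and $3/(\beta\delta^2)$. As $\|I+\beta\Lambda\|\le2$, we get $\|(I-W)^{-1}\|\le18/(\beta\delta^2)$, and hence

$$\lambda\ge1+\beta\delta^2/18.\tag{13}$$

**Step 3: improving the conditioning.** We now turn the problem slowly back and forth, a device used to slow down cyclic projections by Evron et al. (2022). Let $q=\lfloor H/2\rfloor$ and $0\le\omega\le\min\{\beta/4,1/q\}$. Set $\theta_i=\omega\min\{i,q-i\}$ for $i=1,\dots,q$.

The variables are $\mathbf w=(\mathbf x,\mathbf x')\in\mathbf R^{2m}\times\mathbf R^{2m}$, and block $j$ joins the $j$th blocks of $\mathbf x$ and $\mathbf x'$. Put

$$\boldsymbol\xi_i=\mathbf x\cos\theta_i+\mathbf x'\sin\theta_i,\qquad\boldsymbol\xi_i'=-\mathbf x\sin\theta_i+\mathbf x'\cos\theta_i,$$

$$\psi_{2i-1}=\varphi_+(\boldsymbol\xi_i)+\tfrac12\|\boldsymbol\xi_i'\|^2,\qquad\psi_{2i}=\varphi_-(\boldsymbol\xi_i)+\tfrac12\|\boldsymbol\xi_i'\|^2.$$

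If $H$ is odd, set $\psi_H=0$. Each change of frame is orthogonal and preserves the blocks. Hence the $i$th pair of sweeps maps $(\boldsymbol\xi_i,\boldsymbol\xi_i')$ to $(W^2\boldsymbol\xi_i,(1-\beta)^2\boldsymbol\xi_i')$.

Suppose that the current point is $(a\mathbf v,b\mathbf v)$ in one frame, with $a>0$ and $|b|\le\zeta a$, where $\zeta=2\omega/\beta$. Cyclically consecutive frames differ by an angle of at most $\omega$. After the next change of frame and the next pair of sweeps,

$$a^+\ge\lambda^2\Big(1-\frac{3\omega^2}\beta\Big)a,\qquad|b^+|\le(1-\beta)^2(\zeta+\omega)a\le\Big(1-\frac\beta2\Big)\zeta a\le\zeta a^+.\tag{14}$$

Choose $\omega=\min\{\beta\delta/10,1/q\}$. By (13), the factor multiplying $a$ in (14) exceeds one. So the epoch matrix has spectral radius larger than one.

To estimate the growth constant, note that $\psi_{2i-1}+\psi_{2i}\ge\delta^2\|\boldsymbol\xi_i\|^2+\|\boldsymbol\xi_i'\|^2\ge\delta^2\|\mathbf w\|^2$. Next let $\mathbf n_i=(-\sin\theta_i,\cos\theta_i)$. The smallest eigenvalue of $\sum_i\mathbf n_i\mathbf n_i^T$ is at least its determinant divided by its trace. For $q\ge2$ this gives

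$$\sum_i\|\boldsymbol\xi_i'\|^2\ge\frac{\|\mathbf w\|^2}q\sum_{i<l}\sin^2(\theta_i-\theta_l)\ge c\,\omega^2q^3\|\mathbf w\|^2.\tag{15}$$

The last inequality holds because the angles are multiples of $\omega$ in $[0,1/2]$, are not all equal, and take no value more than twice. For $q=1$ we have $\omega q\le\delta$, so the first estimate suffices. In all cases,

$$\sum_h\psi_h(\mathbf w)\ge cH(\delta^2+\omega^2q^2)\|\mathbf w\|^2\ge cH\min\{1,\delta^2(1+\beta^2H^2)\}\|\mathbf w\|^2.\tag{16}$$

**Step 4: choice of the parameters.** If $\alpha>2$, the terms $f_h=\frac12\|\mathbf w\|^2$ prove the claim. Otherwise let $\beta=\min\{\alpha/3,64\delta_0\}$, so that $c\le\beta/\alpha\le1/3$. Let $m$ be the largest integer in $[2,L]$ with $\beta\lceil\log_2m\rceil\le64\delta_0$. Either $m=L$ and $\delta\ge c\alpha\tau$, or $\delta\ge\delta_0/2$.

Give each of the remaining $L-m$ blocks one variable $w_j$, and add $\frac12w_j^2$ to every $\psi_h$. Finally, set $f_h=(\beta/\alpha)\psi_h$. These terms satisfy (2) and (3), and BIG with stepsize $\alpha$ performs the unstable iteration of Step 3. By (16),

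$$f(\mathbf w)\ge cH\min\{1,\Phi/\kappa\}\|\mathbf w\|^2.$$

This implies (4) once $\kappa$ and $\Phi$ exceed an absolute constant. □

## B Proofs of Propositions 5 and 6

**Proof of Proposition 5** The stepsize $\alpha=\min\{1/H,1/(12\tau\sqrt\kappa)\}$ has $\Phi\le1/64$. Then (8) gives $1-\rho(\alpha)\ge\alpha H/(32\kappa)$, which proves the first inequality.

For the second, Proposition 4 allows us to assume that $\Phi<C_0$. Thus $\alpha\le\sqrt{C_0}/(\tau\sqrt\kappa)\le1$. The terms $f_h=\|\mathbf w\|^2/(2\kappa)$ give

$$1-\rho(\alpha)\le\frac{\alpha H}\kappa\le\frac{CH}{\tau\kappa^{3/2}}.$$

It remains to show that $1-\rho(\alpha)\le C/\kappa$. If $\alpha H\le4$, this follows from the same example.

If $\alpha H>4$, then $q\ge2$ and $\alpha q\ge1$. Use Step 3 of Appendix A with $\varphi_\pm$ replaced by zero, $m=L$, $\beta=\alpha$, $\lambda=1$ and $\omega=C_1/(q\sqrt\kappa)$. By (15), the problem lies in $\mathcal P_\kappa$ for a suitable absolute constant $C_1$. The requirement $\omega\le\min\{\beta/4,1/q\}$ holds once $\kappa\ge16C_1^2$. Then (14) gives

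$$\rho(\alpha)\ge(1-3\omega^2/\alpha)^q\ge1-3C_1^2/\kappa.\qquad\square$$

**Proof of Proposition 6** Inequality (9) requires only $\alpha\tau\le1/4$. Apply it with $\mathbf w^*$ equal to the projection of $\mathbf y$ on $X^*$, and average over $h$. By (4), each sweep multiplies $\mathbb E\,d^2$ by at most $1+4\alpha^3\tau^2-\alpha/\kappa\le1-3\alpha/(4\kappa)$.

For divergence, the case $\alpha>2$ is handled as in Step 4. Otherwise take the problem of Appendix A with $\omega=0$. It satisfies $f(\mathbf w)\ge cH\min\{1,\alpha^2\tau^2\}\|\mathbf w\|^2$, so it lies in $\mathcal P_\kappa$.

On the variables $\mathbf x=(\mathbf p,\mathbf z)$, the mean sweep matrix is $(G+JGJ)/2$, or a convex combination of this matrix and $I$ when $H$ is odd. The matrix $(G+JGJ)/2$ decouples $\mathbf p$ from $\mathbf z$. It acts on $\mathbf p$ as $I-\beta DB^T$, where

$$D=\begin{pmatrix}I&0\end{pmatrix}(I+\beta\Lambda)^{-1}\begin{pmatrix}B\\I\end{pmatrix}=\tilde B-\beta T(BB^T)B+\Delta,\qquad\|\Delta\|\le C\delta^2.$$

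For a unit vector $\mathbf p=a\mathbf u+\mathbf b$ with $\mathbf b\perp\mathbf u$, we have $\|B\mathbf p\|\le\delta+2\|\mathbf b\|$. So (12) gives

$$\mathbf p^TD\mathbf p\ge2\delta a^2+\tfrac12\|\mathbf b\|^2-C\delta\|\mathbf b\|-C\delta^2\ge2\delta a^2+\tfrac14\|\mathbf b\|^2-C\delta^2>0$$

when $\delta_0$ is small enough. Hence $\det D>0$ and $\det(DB^T)<0$. The matrix $DB^T$ therefore has a negative eigenvalue, and the mean sweep matrix has an eigenvalue larger than one. □
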